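\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\loss}{\mathcal{L}}
\newcommand{\batch}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\overline{\mathbb{E}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bt}{\bm\theta}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
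\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}

\title{Revisiting Subspace Perturbation in Zeroth-Order Optimization:\\ A Corrected Rate and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many zeroth-order (ZO) methods perturb the parameters only within a subspace, described by a matrix $\bM_t$. The main theorem of Park et al.\ (2025) asserts a dimension-free rate for such methods under a local bound on the Hessian. However, \emph{that theorem is false as stated}: it bounds the full gradient, part of which the algorithm may never see. In this work, we give a short proof of the corrected theorem, in which $\nabla\loss$ is replaced by $\bM_t\nabla\loss$ while the hypotheses, the parameter ranges and the rate are all retained. The main step turns the local Hessian bound into a \emph{global} quadratic upper bound, so the probability of a long step never has to be estimated. We also determine how much of the original statement survives. For i.i.d.\ perturbation matrices, its best constant is of order $1/\lambda_{\min}(\E[\bM_t^2])$. It therefore holds for full-space perturbations, needs a factor $d/s$ for isotropic random projections of rank $s$ in dimension $d$, and fails for a fixed proper subspace.
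\end{abstract}

\section{Introduction}

Zeroth-order (ZO) optimization replaces gradients by finite differences along random directions~\citep{spall,ghadimi,nesterov}. Since it needs only forward passes, it is used to fine-tune language models when memory is scarce~\citep{malladi}. Its classical complexity bounds grow linearly with the dimension $d$, and a line of work replaces $d$ by an effective rank of the Hessian~\citep{malladi,yue,dpzero,peng,akiyama}.

Park et al.~\citep{park} extend this program to low-rank, sparse and block perturbations. Their main result, Theorem~3.3 of~\citep{park}, allows an arbitrary positive semi-definite perturbation matrix, a positive smoothing parameter and minibatch noise. It assumes a bound on the Hessian only from above, and only in a ball around each iterate.

However, a Gaussian step can leave any ball. The argument in~\citep{park} therefore separates short steps from long ones, and controls the latter by the Hanson--Wright inequality and Gaussian moments up to order twelve. It also drops a matrix factor from the mean of the gradient estimator, and this omission invalidates the statement. We are led to ask:
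\begin{center}
\emph{``Which rate do these hypotheses imply, and how little is needed to prove it?''}
\end{center}

Our answer has three parts.
\begin{itemize}[leftmargin=4mm]
\item \textbf{A corrected statement.} A two-dimensional example refutes the printed theorem, so we cannot prove it literally. We prove the same bound, under the same hypotheses, for the projected gradient $\bM_t\nabla\loss$ (Theorem~\ref{thm:main}).
\item \textbf{A short proof.} The proof consists of two lemmas of a few lines each and one descent computation. Its only nonelementary input is the Gaussian Poincar\'e inequality. It also removes a factor $r^2$ and a term $s^2/(dT)$ from the rate.
\item \textbf{The exact range of the original statement.} For every i.i.d.\ sampling scheme, we obtain the original full-gradient bound with the best possible constant, up to an absolute factor, or show that no constant exists (Propositions~\ref{prop:upper} and~\ref{prop:lower}).
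\end{itemize}

\section{Preliminaries}

This section fixes notation and records the two standard facts that we use without proof.

\textbf{Notations.} The loss is $\loss=\frac1n\sum_{i=1}^n\loss_i$ on $\mathbb{R}^d$, and $\loss_{\batch}$ is the average over a minibatch $\batch$ of $B$ independent uniform indices. The smoothed loss is $\loss_\mu(\bt)=\E[\loss(\bt+\mu\bw)]$ with $\bw\sim\mathcal{N}(\bm0,\bI_d)$. We write $\|\cdot\|$ for the Euclidean and operator norms. The stable rank of a matrix is $\mathrm{srank}(\bA)=\Tr(\bA^\top\bA)/\|\bA\|^2$, and its intrinsic dimension is $\mathrm{intdim}(\bA)=\Tr(\bA)/\|\bA\|$. For a run of $T$ steps we abbreviate
\[
\avg[Y_t]=\frac1T\sum_{t=1}^T\E[Y_t].
\]

\textbf{Gaussian Calculus.} Let $\bu\sim\mathcal{N}(\bm0,\bI_d)$, and let $f\in C^1(\mathbb{R}^d)$ have a gradient of polynomial growth. Then
\begin{equation}\label{eq:gauss}
\E[u_1f(\bu)]=\E[\partial_1f(\bu)],\qquad \operatorname{Var}f(\bu)\le\E\|\nabla f(\bu)\|^2 .
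\end{equation}
The first is integration by parts. The second is the Gaussian Poincar\'e inequality; see~\citep{chernoff} and \citep[Theorem~3.20]{blm}.

\section{Theoretical Analysis of Subspace Perturbation}

\subsection{Algorithm and Standard Assumptions}

We adopt the setting of~\citep{park}. Fix $L,G>0$ and $\sigma\ge0$.
\begin{enumerate}[label=\textbf{(C-\arabic*)},ref=(C-\arabic*),leftmargin=14mm]
\item\label{c1} Every $\loss_i$ has an $L$-Lipschitz gradient.
\item\label{c2} For every $\bt$, we have $\E_i\|\nabla\loss_i(\bt)-\nabla\loss(\bt)\|^2\le\sigma^2$ and $\|\nabla\loss(\bt)\|\le G$.
\end{enumerate}
Given a starting point $\bt_1$, a step size $\alpha>0$ and a smoothing parameter $\mu>0$, \emph{subspace ZO-SGD} iterates
\begin{equation}\label{eq:alg}
\bt_{t+1}=\bt_t-\alpha D_t(\bu_t)\,\bM_t\bu_t,\qquad
D_t(\bu)=\frac{\loss_{\batch_t}(\bt_t+\mu\bM_t\bu)-\loss_{\batch_t}(\bt_t-\mu\bM_t\bu)}{2\mu}.
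\end{equation}
Here $\bM_t$ is symmetric positive semi-definite, $\|\bM_t\|=1$, and $\mathrm{srank}(\bM_t)=\Tr(\bM_t^2)\le s$, where $s\le d$. Let $\mathcal{F}_t$ be the history before step $t$. The matrix $\bM_t$ may be random and may depend on $\mathcal{F}_t$. Once it is chosen, $\batch_t$ and $\bu_t\sim\mathcal{N}(\bm0,\bI_d)$ are drawn afresh and independently.

\subsection{Convergence Analysis for the Projected Gradient}

The curvature hypothesis is the following variant, due to~\citep{park}, of a condition of Malladi et al.~\citep{malladi}.

\begin{assumption}[Local Intrinsic Dimension~\citep{park}]\label{ass}
The loss $\loss$ is twice differentiable. For each $t$ there is a nonzero matrix $\bH_t$ with $\bm0\preceq\bH_t\preceq L\bI_d$ and $\mathrm{intdim}(\bH_t)\le r$ such that
\[
\nabla^2\loss(\bt)\preceq\bH_t\quad\text{whenever}\quad\|\bt-\bt_t\|\le2\alpha sG+2\mu\sqrt d .
\]
\end{assumption}

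\begin{definition}[Subspace Alignment~\citep{park}]
Put $\rho_t=\Tr(\bM_t\bH_t\bM_t)/\|\bH_t\|$. Let $\bar\rho$ and $\rho_{\max}$ be the mean and the maximum of $\rho_1,\dots,\rho_T$. If these are random, conditions on them are required almost surely.
\end{definition}

\textbf{The Original Statement.} Under these hypotheses and the parameter conditions
\begin{equation}\label{eq:params}
\alpha\le\frac1{36L\rho_{\max}+336Lse^{-s/2}},\qquad
\mu=\mathcal{O}\Big(\frac1{L\sqrt{\bar\rho dT}}\Big),
\end{equation}
Theorem~3.3 of~\citep{park} asserts that
\begin{equation}\label{eq:claim}
\avg\|\nabla\loss(\bt_t)\|^2\le\mathcal{O}\Big(\frac{r^2}{\bar\rho T}+\frac{s^2}{dT}+\frac{\Delta}{\alpha T}+\frac{\sigma^2}{B}\Big),
\qquad\Delta=\E[\loss_\mu(\bt_1)-\loss_\mu(\bt_{T+1})].
\end{equation}
The printed version leaves the average over $t$ and the expectation in $\Delta$ implicit, and writes $\bt_T$ where its telescoping sum ends at $\bt_{T+1}$. Our counterexamples apply to every $t\le T$ and to either endpoint.

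\textbf{Remark on the Original Statement.} The bound \eqref{eq:claim} is false. Take $n=1$, $d=2$ and
\[
\loss(x,y)=\sqrt{1+y^2},\qquad\bM_t=\operatorname{diag}(1,0),\qquad\bH_t=\bI_2,\qquad\bt_1=(0,1).
\]
The hypotheses hold with $L=G=s=\rho_t=1$, $r=2$ and $\sigma=0$. Every finite difference vanishes, so the iterate never moves and $\Delta=0$. The left side of \eqref{eq:claim} is $1/2$, while the right side is $\mathcal{O}(1/T)$.

The error enters in the descent lemma of \citep[Appendix~B]{park}. There the mean of the estimator $D_t(\bu_t)\bM_t\bu_t$ is taken to be $\E_{\bu}\nabla\loss(\bt_t+\mu\bM_t\bu)$. By \eqref{eq:gauss}, the mean is $\bM_t^2$ times this vector. Restoring the factor leads to the following statement.

\begin{theorem}[Corrected Dimension-Free Rate]\label{thm:main}
Assume \ref{c1}, \ref{c2} and Assumption~\ref{ass}, and run \eqref{eq:alg} with any $\mu>0$.
\begin{enumerate}[label=\textup{(\alph*)}]
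\item If $36\alpha L\rho_{\max}\le1$, then with $\Delta_0=\E[\loss(\bt_1)-\loss(\bt_{T+1})]$,
\[
\avg\|\bM_t\nabla\loss(\bt_t)\|^2\le\frac{20\Delta_0}{\alpha T}+800\Big(\frac{\sigma^2}{B}+\mu^2L^2s\Big).
\]
\item If $36\alpha L(\rho_{\max}+se^{-s/2})\le1$, then with $\Delta$ as in \eqref{eq:claim},
\[
\avg\|\bM_t\nabla\loss(\bt_t)\|^2\le\frac{40\Delta}{\alpha T}+1600\,\frac{\sigma^2}{B}+3202\,\mu^2L^2d .
\]
\end{enumerate}
In particular, under \eqref{eq:params} part \textup{(b)} applies and $\mu^2L^2d=\mathcal{O}(1/(\bar\rho T))$. Since $r\ge1$, the bound \eqref{eq:claim} holds with $\bM_t\nabla\loss$ in place of $\nabla\loss$.
\end{theorem}

\textbf{Novelty.} The proof (Appendix~\ref{app:proof}) rests on a deterministic observation. Beyond distance $R=2\alpha sG$, the first-order Taylor remainder of $\loss$ grows with slope at most $2G$. A step $\bh$ that leaves the ball therefore costs at most an extra
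\[
2G(\|\bh\|-R)_+\le\frac{\|\bh\|^2}{4\alpha s}.
\]
We charge this amount to \emph{every} step. For the idealized step $\bh=-\alpha\langle\ba,\bu\rangle\bM_t\bu$, where $\ba=\bM_t\nabla\loss(\bt_t)$, the expected charge is at most $\frac34\alpha\|\ba\|^2$, while the expected first-order decrease is $\alpha\|\ba\|^2$. Long steps thus need no separate treatment. Minibatch noise and finite-difference error together form one odd function of $\bu$, which we bound through its gradient. Part (a) uses no smoothed loss and no tail bound. Part (b) adds a one-line Markov inequality, whose only purpose is to recover the smoothed gap $\Delta$ of~\citep{park}.

\subsection{Convergence Analysis for the Full Gradient}

Theorem~\ref{thm:main} controls the part of the gradient that the algorithm probes. One question remains:
\begin{center}
\emph{``For which choices of $\bM_t$ does the original bound hold?''}
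\end{center}

\begin{proposition}[Full-Gradient Rate]\label{prop:upper}
Assume the hypotheses of either part of Theorem~\ref{thm:main}.
\begin{enumerate}[label=\textup{\arabic*.}]
\item If $\E[\bM_t^2\mid\mathcal{F}_t]\succeq\kappa\bI_d$ for all $t$, with $\kappa>0$, then $\avg\|\nabla\loss(\bt_t)\|^2$ is at most $1/\kappa$ times the bound in that part. In particular, under \eqref{eq:params}, the bound \eqref{eq:claim} holds with constant $\mathcal{O}(1/\kappa)$.
\item If $\E[\bM_t^2\mid\mathcal{F}_t]=\frac sd\bI_d$ for all $t$, then in case \textup{(b)},
\[
\avg\|\nabla\loss(\bt_t)\|^2\le\frac ds\cdot\frac{40\Delta}{\alpha T}+1600\,\frac{\sigma^2}{B}+3202\,\mu^2L^2d .
\]
In case \textup{(a)}, the bound is $\frac ds\cdot\frac{20\Delta_0}{\alpha T}+800\big(\frac{\sigma^2}{B}+\mu^2L^2d\big)$.
\end{enumerate}
\end{proposition}

The second item covers projections onto a uniformly random $s$-dimensional subspace, onto a uniformly random set of $s$ coordinates, and onto a uniformly random block of a partition into blocks of size $s$. For these schemes only the term $\Delta/(\alpha T)$ of \eqref{eq:claim} has to change. The next result shows that the change is unavoidable.

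\begin{proposition}[Necessity of the Factor $1/\kappa$]\label{prop:lower}
Let each $\bM_t$ be drawn independently of $\mathcal{F}_t$ from one fixed law on the matrices allowed in \eqref{eq:alg}, and put $\kappa=\lambda_{\min}(\E[\bM_t^2])$. There is a convex nonnegative loss with $\sigma=0$ such that, for every $T$ and suitable $\bt_1,\alpha,\mu$, conditions \ref{c1}, \ref{c2}, Assumption~\ref{ass} and \eqref{eq:params} hold, $\bar\rho\ge1$, and
\[
\min_{t\le T}\E\|\nabla\loss(\bt_t)\|^2\ge\frac14,\qquad\frac{|\Delta|}{\alpha T}\le\kappa .
\]
Hence the constant in \eqref{eq:claim} is at least $1/(4\kappa)$, and no finite constant works if $\kappa=0$.
\end{proposition}

\textbf{Observations.} For i.i.d.\ sampling, \eqref{eq:claim} holds with an absolute constant exactly when $\kappa$ is bounded below by an absolute constant, and Theorem~\ref{thm:main} proves it in all those cases. These include $\bM_t=\bI_d$. Taking traces gives $\kappa\le s/d$, so they exclude every scheme with $s\ll d$.

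\section{Discussion}

\subsection{The Role of Subspace Alignment}

In Theorem~\ref{thm:main}, alignment matters through the step size: a \emph{smaller} $\rho_{\max}$ permits a larger step. This can offset the factor $d/s$. Suppose that $\E[\bM_t^2\mid\mathcal{F}_t]=\frac sd\bI_d$ and $\rho_{\max}\le Krs/d$, and that Assumption~\ref{ass} holds for $\alpha=d/(36KLrs)$. Then Proposition~\ref{prop:upper} gives
\[
\avg\|\nabla\loss(\bt_t)\|^2\le\frac{720KLr\Delta_0}{T}+800\Big(\frac{\sigma^2}{B}+\mu^2L^2d\Big).
\]
For bounded $K$, the leading term is dimension-free and has the same order as for $\bM_t=\bI_d$.

\subsection{Limitations}

Theorem~\ref{thm:main} has a weaker left side than the printed statement, as the counterexamples require. It allows adaptive and cyclic choices of $\bM_t$, but the passage to the full gradient in Proposition~\ref{prop:upper} does not cover cyclic block orders. Our constants are not optimized. We do not address the generalization theorem or the experiments of~\citep{park}.

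\section{Conclusion}

The rate stated by Park et al.\ holds for the projected gradient under their hypotheses. For the full gradient and i.i.d.\ sampling, it holds with a factor $1/\lambda_{\min}(\E[\bM_t^2])$ that cannot be improved. The proof is short because the bounded-gradient hypothesis already extends the local curvature bound to steps of every length.

\clearpage
\appendix
\part*{Supplementary Materials}

\section{Related Works}

\paragraph{Zeroth-Order Rates under Low Effective Rank.}
Summing a one-step descent inequality is the standard route to nonconvex ZO rates~\citep{ghadimi,nesterov}. Malladi et al.~\citep{malladi} and Yue et al.~\citep{yue} showed that the trace of the Hessian can replace $d$ in that inequality. The former use a local one-sided matrix bound and let $\mu\to0$. Zhang et al.~\citep{dpzero} allow $\mu>0$ under a global two-sided bound. Akiyama~\citep{akiyama} assumes a pointwise bound on the trace norm of the Hessian, and combines the Gaussian Poincar\'e inequality with a Bochner identity and symmetrization. That hypothesis also restricts negative curvature, so it does not contain Assumption~\ref{ass}.

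Peng et al.~\citep{peng} treat exact function values under a matrix bound on a sublevel set. They show that a capped function value obeys the quadratic upper bound even after a long step, which is the closest idea we know to Lemma~\ref{lem:global}. They apply it to a method with an acceptance test, and analyze the method without that test by comparison with a truncated run. All of these effective-rank analyses of the two-point method use full-space directions. We know of no earlier proof of Theorem~\ref{thm:main} and no earlier correction of \eqref{eq:claim}.

\paragraph{Subspace Methods and Functional Inequalities.}
It is well known that a subspace step makes progress in proportion to the squared projected gradient, and that isotropic sampling then introduces the ratio $d/s$; see Kozak et al.~\citep[Proposition~4.3]{kozak}. Recent analyses assume explicitly that the subspace captures a fraction of the gradient~\citep{lang,tong}. Our constant $\kappa$ plays that role. Shamir~\citep{shamir} bounded the symmetric two-point estimator by concentration of measure, and Akhavan et al.~\citep{akhavan22,akhavan23} did so by Poincar\'e inequalities. We apply their idea to the error of the estimator. Lemma~\ref{lem:gauss} is classical, its last part being a Gaussian Hardy-type inequality (see~\citep{hardy} for this family). The ingredient we add is Lemma~\ref{lem:global}, together with the observation that the radius $2\alpha sG$ makes its cost small enough to absorb.

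\section{Proof for Convergence}\label{app:proof}

\subsection{Technical Lemmas}

\begin{lemma}[From a Local to a Global Quadratic Bound]\label{lem:global}
Let $\loss$ be twice differentiable with $\|\nabla\loss\|\le G$. Suppose that $\bH\succeq\bm0$ and that $\nabla^2\loss\preceq\bH$ on the ball of radius $R>0$ around $\bt$. Then, for every $\bh\in\mathbb{R}^d$,
\[
\loss(\bt+\bh)\le\loss(\bt)+\langle\nabla\loss(\bt),\bh\rangle+\frac12\bh^\top\bH\bh+\frac{G}{2R}\|\bh\|^2 .
\]
\end{lemma}

\begin{proof}
Write $\bh=\ell\bz$ with $\ell\ge0$ and $\|\bz\|=1$. Put $\psi(\tau)=\langle\nabla\loss(\bt+\tau\bz)-\nabla\loss(\bt),\bz\rangle$. Then $\psi(\tau)\le\tau\,\bz^\top\bH\bz$ for $0\le\tau\le R$, and $\psi(\tau)\le2G$ for all $\tau$. Since $\bH\succeq\bm0$,
\[
\loss(\bt+\bh)-\loss(\bt)-\langle\nabla\loss(\bt),\bh\rangle=\int_0^\ell\psi(\tau)\,\mathrm{d}\tau\le\frac12\bh^\top\bH\bh+2G(\ell-R)_+ .
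\]
Finally, $(\ell-R)_+\le\ell^2/(4R)$ because $(\ell-2R)^2\ge0$.
\end{proof}

\begin{lemma}[Weighted Gaussian Moments]\label{lem:gauss}
Let $\bu\sim\mathcal{N}(\bm0,\bI_d)$ and $W=\bu^\top\bQ\bu$ with $\bQ\succeq\bm0$. Let $\ba\in\mathbb{R}^d$, and let $f=f(\bu)$ be an odd $C^1$ function whose gradient has polynomial growth. Then
\[
\E[W\langle\ba,\bu\rangle^2]\le3\Tr(\bQ)\|\ba\|^2,\qquad
\E[f^2]\le\E\|\nabla f\|^2,\qquad
\E[Wf^2]\le6\Tr(\bQ)\,\E\|\nabla f\|^2 .
\]
\end{lemma}

\begin{proof}
By linearity in $\bQ$, the spectral theorem and rotation invariance, we may take $W=u_1^2$. The first bound follows from Cauchy--Schwarz and $\E[u_1^4]=3$. The second is the Poincar\'e inequality, since an odd $f$ has mean zero. For the third, integration by parts gives
\[
\E[u_1^2f^2]=\E[f^2]+2\E[u_1f\,\partial_1f]\le\E[f^2]+\tfrac12\E[u_1^2f^2]+2\E[(\partial_1f)^2].
\]
Rearrange and use the second bound.
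\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $F=\loss$ in case (a) and $F=\loss_\mu$ in case (b).

\textbf{(Step 1) A quadratic upper bound.} We find $\bA_t\succeq\bm0$ such that, for all $\bh\in\mathbb{R}^d$,
\begin{equation}\label{eq:model}
F(\bt_t+\bh)\le F(\bt_t)+\langle\nabla F(\bt_t),\bh\rangle+\frac1\alpha\bh^\top\bA_t\bh,
\qquad\Tr(\bM_t\bA_t\bM_t)\le\frac14+\frac1{72}<\frac4{15}.
\end{equation}
In case (a), Lemma~\ref{lem:global} with $R=2\alpha sG$ gives $\bA_t=\frac\alpha2\bH_t+\frac1{4s}\bI_d$. The trace in \eqref{eq:model} is then at most $\frac14+\frac12\alpha L\rho_t\le\frac14+\frac1{72}$.

In case (b), the lemma applies with the same $R$ at $\bt_t+\mu\bw$ whenever $\|\bw\|\le2\sqrt d$. For other $\bw$, \ref{c1} bounds the Taylor remainder by $\frac L2\|\bh\|^2$. For $\bw\sim\mathcal{N}(\bm0,\bI_d)$, Markov's inequality gives
\[
\mathbb{P}(\|\bw\|^2>4d)\le e^{-d}\,\E\big[e^{\|\bw\|^2/4}\big]=e^{-d}2^{d/2}\le e^{-s/2}.
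\]
Averaging over $\bw$ yields \eqref{eq:model} with $\frac12\alpha Le^{-s/2}\bI_d$ added to $\bA_t$. The trace is now at most $\frac14+\frac12\alpha L(\rho_t+se^{-s/2})\le\frac14+\frac1{72}$.

\textbf{(Step 2) One iteration.} Condition on $\mathcal{F}_t$, $\bM_t$ and $\batch_t$, and write $\bu=\bu_t$. Put
\[
\ba=\bM_t\nabla F(\bt_t),\qquad X=\langle\ba,\bu\rangle,\qquad f=D_t(\bu)-X,\qquad W=\bu^\top\bM_t\bA_t\bM_t\bu .
\]
The function $f$ is odd in $\bu$. Its gradient is
\[
\nabla f=\bM_t\Big(\frac{\nabla\loss_{\batch_t}(\bt_t+\mu\bM_t\bu)+\nabla\loss_{\batch_t}(\bt_t-\mu\bM_t\bu)}2-\nabla F(\bt_t)\Big).
\]
Let $\bm\xi_t=\nabla\loss_{\batch_t}(\bt_t)-\nabla\loss(\bt_t)$ and $\bb_t=\nabla F(\bt_t)-\nabla\loss(\bt_t)$. By \ref{c1} and $\|\bM_t\|=1$, we have $\|\nabla f\|\le\|\bM_t(\bm\xi_t-\bb_t)\|+\mu L\|\bM_t\bu\|$. Hence
\begin{equation}\label{eq:error}
\E_{\bu}\|\nabla f\|^2\le2\|\bM_t(\bm\xi_t-\bb_t)\|^2+2\mu^2L^2s .
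\end{equation}
Insert $\bh=-\alpha(X+f)\bM_t\bu$ into \eqref{eq:model}. Using $|Xf|\le\frac1{20}X^2+5f^2$ and $(X+f)^2\le\frac98X^2+9f^2$, we get
\[
\frac{F(\bt_{t+1})-F(\bt_t)}\alpha\le-X(X+f)+W(X+f)^2\le-\frac{19}{20}X^2+\frac98WX^2+5f^2+9Wf^2 .
\]
Apply Lemma~\ref{lem:gauss} with $\Tr(\bQ)\le\frac4{15}$. Since $-\frac{19}{20}+\frac98\cdot3\cdot\frac4{15}=-\frac1{20}$ and $5+9\cdot6\cdot\frac4{15}<20$,
\begin{equation}\label{eq:descent}
\frac{\E_{\bu}F(\bt_{t+1})-F(\bt_t)}\alpha\le-\frac1{20}\|\ba\|^2+20\,\E_{\bu}\|\nabla f\|^2 .
\end{equation}

\textbf{(Step 3) Summation.} Each step has finite expected length by \ref{c1} and \ref{c2}, and $F$ is $G$-Lipschitz, so every $F(\bt_t)$ is integrable. Given $\mathcal{F}_t$ and $\bM_t$, the noise $\bm\xi_t$ has mean zero and second moment at most $\sigma^2/B$. Averaging \eqref{eq:descent} over $t$ and using \eqref{eq:error}, we obtain
\begin{equation}\label{eq:master}
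\avg\|\bM_t\nabla F(\bt_t)\|^2\le\frac{20\,\E[F(\bt_1)-F(\bt_{T+1})]}{\alpha T}
+800\Big(\avg\|\bM_t\bm\xi_t\|^2+\avg\|\bM_t\bb_t\|^2+\mu^2L^2s\Big).
\end{equation}
In case (a), $\bb_t=\bm0$ and the claim follows. In case (b), the inequality $\|\bM_t\nabla\loss\|^2\le2\|\bM_t\nabla F\|^2+2\|\bM_t\bb_t\|^2$ at $\bt_t$ gives
\begin{equation}\label{eq:masterb}
\avg\|\bM_t\nabla\loss(\bt_t)\|^2\le\frac{40\Delta}{\alpha T}+1600\,\avg\|\bM_t\bm\xi_t\|^2+1602\,\avg\|\bM_t\bb_t\|^2+1600\,\mu^2L^2s .
\end{equation}
The claim follows from $s\le d$ and $\|\bb_t\|\le\E_{\bw}\|\nabla\loss(\bt_t+\mu\bw)-\nabla\loss(\bt_t)\|\le\mu L\sqrt d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
Each $\bz\in\{\nabla\loss(\bt_t),\bm\xi_t,\bb_t\}$ is conditionally independent of $\bM_t$ given $\mathcal{F}_t$. Therefore
\[
\E\|\bM_t\bz\|^2=\E\big[\bz^\top\E[\bM_t^2\mid\mathcal{F}_t]\,\bz\big].
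\]
In the first item, this is at least $\kappa\,\E\|\bz\|^2$, and we apply Theorem~\ref{thm:main} with $\bz=\nabla\loss(\bt_t)$. In the second, it equals $\frac sd\E\|\bz\|^2$ for all three vectors. Substitute this into \eqref{eq:master} in case (a) or \eqref{eq:masterb} in case (b), and multiply by $d/s$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Let $\bv$ be a unit eigenvector of $\E[\bM_t^2]$ with eigenvalue $\kappa$. Take $n=1$ and
\[
\loss(\bt)=\sqrt{1+\langle\bv,\bt\rangle^2},\qquad\alpha=\frac1{372s},\qquad\mu=\frac1{\sqrt{sdT}},\qquad\bt_1=(1+2\alpha\kappa T)\bv .
\]
Then $L=G=1$, $\sigma=0$ and $\bm0\preceq\nabla^2\loss\preceq\bv\bv^\top$. Assumption~\ref{ass} holds with $\bH_t=\bI_d$ and $r=d$. For this choice $1\le\rho_t\le s$, so \eqref{eq:params} holds.

Put $x_t=\langle\bv,\bt_t\rangle$ and $y_t=\langle\bv,\bM_t\bu_t\rangle$, so that $\E[y_t^2]=\kappa$. Since $x\mapsto\sqrt{1+x^2}$ is $1$-Lipschitz, $|D_t(\bu_t)|\le|y_t|$, and thus $|x_{t+1}-x_t|\le\alpha y_t^2$. The total movement $S=\sum_{t=1}^T|x_{t+1}-x_t|$ therefore satisfies $\E[S]\le\alpha\kappa T$.

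By Markov's inequality, $S\le2\alpha\kappa T$ with probability at least $1/2$; if $\kappa=0$, then $S=0$ almost surely. On this event, every $x_t\ge1$, so
\[
\|\nabla\loss(\bt_t)\|^2=\frac{x_t^2}{1+x_t^2}\ge\frac12 .
\]
This proves the first inequality. The smoothed loss is also a $1$-Lipschitz function of $\langle\bv,\bt\rangle$, so $|\Delta|\le\E[S]\le\alpha\kappa T$, which proves the second. The remaining terms of \eqref{eq:claim} tend to zero as $T\to\infty$, and the bound on the constant follows.
\end{proof}

\textbf{Remark.} A small intrinsic dimension does not rescue \eqref{eq:claim}. For uniformly random blocks of size $s$, we may take $\bv=d^{-1/2}(1,\dots,1)$ and $\bH_t=\bv\bv^\top$. Then $r=1$ and $\rho_t=\kappa=s/d$, and the same proof forces a constant of at least $d/(4s)$.

\end{document}
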